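# The Price of Apartness in Observation Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^{\#}$ algorithm, like the classical conformance testing methods, recognises a Mealy machine with $n$ states by finding $n$ pairwise *apart* states in an observation tree. We show that this can be almost as wasteful as the known upper bounds allow. For infinitely many $n$ we construct a minimal machine with $n$ states, five inputs and two outputs that is determined, among machines with at most $n$ states, by one output query of length $O(n\log^2 n)$. Yet every observation tree for it with $n$ pairwise apart states requires $\Omega(n^2)$ queries and $\Omega(n^3)$ input symbols. The same lower bound holds for every tree whose apartness graph has chromatic number $n$. For a fixed alphabet, this gap is the largest possible up to a constant factor in queries and a factor $O(\log^2 n)$ in symbols. A second family of machines is determined by trees of size $O(n\log^2 n)$ whose apartness graph is bipartite. The short tests come from a probabilistic argument and depend on the machine, so they do not yield a faster learner.

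## 1 Introduction

Moore's 1956 paper on gedanken-experiments [15] asked what one can conclude about a black box from its inputs and outputs. If the box has at most $n$ states, finitely many experiments decide whether it behaves like a given minimal machine with $n$ states. The standard argument, made efficient by Vasilevskii [19] and Chow [6], has two steps. First one exhibits $n$ input words that provably lead to different states. These use up all available states, so in the second step the target of each transition can be identified by elimination.

Vaandrager, Garhewal, Rot and Wißmann [17] built the learning algorithm $L^{\#}$ around this argument. It records its experiments in an observation tree and calls two states of the tree *apart* when some input word has produced different outputs from them. It grows a *basis* of pairwise apart states, and identifies each successor of the basis by making it apart from all basis states but one. With $k$ inputs and counterexamples of length at most $m$, strategic $L^{\#}$ uses $O(kn^2+n\log m)$ output queries. If $n\in O(m)$, it uses $O(kmn^2+nm\log m)$ input symbols. Its authors suggest adaptive distinguishing sequences, pruning of the tree, and closer integration with testing as ways to do better.

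All these refinements keep the pairwise apart basis. So, implicitly, do $L^*$ [1] and TTT [12], and so does every testing method that separates a state cover, such as the W, Wp and HSI methods (see [18]). Worst-case bounds do not reveal what this requirement costs, because some machines need $\Omega(kn^3)$ symbols in *every* complete test suite [19]. We therefore fix the machine and compare the cheapest tree with $n$ pairwise apart states to the cheapest tree that determines the machine at all. We call a tree *conclusive* if it determines the machine among those with at most $n$ states.

We obtain the following results, for infinitely many $n$ and for machines with five inputs and two outputs.

- There is a machine for which *one query of length $O(n\log^2 n)$ is conclusive*, while $n$ pairwise apart states cost $\Omega(n^2)$ queries and $\Omega(n^3)$ symbols (Theorem 3.1). Every machine over this alphabet needs $\Omega(n)$ symbols for a conclusive tree, and has an apart basis of cost $O(n^2)$ queries and $O(n^3)$ symbols. So *the gap is extremal* up to the factor $\log^2 n$.
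- The lower bound holds for the *chromatic number* of the apartness graph. It thus applies to any argument that infers the number of states from the apartness relation alone.
- There is a machine with a conclusive tree of size $O(n\log^2 n)$ in which *no three states are pairwise apart*. In fact the apartness graph is bipartite (Theorem 4.1).

The main difficulty is to prove that a tree is conclusive when it has no large set of pairwise apart states. We show that if one state of a candidate machine imitates two states of the true machine, then the candidate needs too many states *further along its runs*. No witness for the pair has to occur in the tree.

*Related work.* Conclusive trees correspond to the $n$-complete test suites of conformance testing [14]. Simão & Petrenko [16] give sufficient conditions for completeness and check them starting from a clique of distinguishable tests. Vaandrager & Melse [18] extend the apartness condition of [17] to larger fault domains. It is known that such conditions are not necessary: [18] contains a one-state example, and exact characterisations appear in [21,4]. We are not aware of an earlier asymptotic separation between the length of complete suites and the cost of apartness. Yannakakis & Lee [20] showed by a random construction that strongly connected minimal machines have checking sequences of polynomial length. So what is new about our single query is its nearly linear length, on a machine for which apartness has cubic cost.

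Kruger, Garhewal & Vaandrager [13] improve the general query lower bound of Balcázar et al. [2] and prove worst-case lower bounds for $L^{\#}$. Those bounds concern the effort of learning an unknown machine. Ours holds for every observation tree, even one chosen with full knowledge of the machine.

We use several known ideas. The view of state merging as graph colouring is from passive learning [7,9]. Recognising states inside one long test by a distinguishing sequence is due to Hennie [8]. Our union bound refines the Occam argument of Blumer et al. [3]. The permutations in our machines are the expanding generators of Caprace & Kassabov [5].

Section 2 fixes definitions and bounds the possible gap. Section 3 presents the main construction, and Section 4 the bipartite example. All proofs are in Appendix A.

## 2 Observation Trees and Their Apartness Graphs

We follow the notation of [17]. A *Mealy machine* $\mathcal M=(Q,q_0,\delta,\lambda)$ over inputs $I$ and outputs $O$ has a finite set of states, an initial state, and partial maps $\delta\colon Q\times I\rightharpoonup Q$ and $\lambda\colon Q\times I\rightharpoonup O$ with the same domain. Both maps extend to words, and superscripts indicate the machine. A machine is *complete* if the maps are total. A complete machine is *minimal* if its states are reachable and pairwise inequivalent. Two states, possibly of different machines, *agree* on a word if they produce the same output word on it.

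An *observation tree* for $\mathcal M$ is a tree-shaped Mealy machine $\mathcal T$ with a *functional simulation* $f\colon\mathcal T\to\mathcal M$, that is, a map on states that preserves the initial state, transitions and outputs. States $u,u'$ of $\mathcal T$ are *apart*, written $u\mathrel\# u'$, if some word, called a *witness*, is defined from both and produces different outputs.

A set of output queries yields the tree of all their prefixes. Each leaf is the end of a query, whether or not the queries were chosen adaptively. We therefore define the *query cost* of a tree as its number of leaves, and its *symbol cost* as the sum of the depths of its leaves.

**Definition 2.1.** Let $\mathcal M$ be complete and minimal with $n$ states. An observation tree $\mathcal T$ for $\mathcal M$ is *conclusive* if every complete machine with at most $n$ states that has $\mathcal T$ as an observation tree is equivalent to $\mathcal M$.

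**Definition 2.2.** The *apartness graph* of $\mathcal T$ has the states of $\mathcal T$ as vertices and the apart pairs as edges. We write $\chi(\mathcal T)$ for its chromatic number.

A functional simulation never identifies apart states, so it properly colours the apartness graph. Thus $\chi(\mathcal T)$ is the best lower bound on the number of states that follows from this graph alone. It is at least the size of any set of pairwise apart states.

The criterion of [17, Sect. 3.1] asks for an ancestor-closed set $S$ of $n$ pairwise apart states, each with transitions for all inputs, such that every successor of $S$ is apart from all states of $S$ but one. A tree that meets it is conclusive. The following standard facts limit how much the criterion can lose.

**Proposition 2.3.** *Let $\mathcal M$ be complete and minimal, with $n\ge2$ states and $k$ inputs.*

1. *Some observation tree for $\mathcal M$ meets the criterion with query cost $O(kn^2)$ and symbol cost $O(kn^3)$.*
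2. *Every conclusive tree for $\mathcal M$ has symbol cost at least $kn$.*

For fixed $k$, insisting on apartness therefore costs at most a factor $O(n^2)$ in either measure.

## 3 A Nearly Quadratic Gap

From now on $A=\{a_0,a_1,a_2,a_3\}$, $I=A\cup\{c\}$ and $O=\{0,1\}$. We let $p$ be a sufficiently large prime. All implied constants are independent of $p$.

**Theorem 3.1.** *There is a complete, minimal, strongly connected Mealy machine $\mathcal M_p$ with $n=\Theta(p^3)$ states such that:*

1. *the tree of some single output query of length $O(n\log^2 n)$ is conclusive;*
2. *every observation tree $\mathcal T$ for $\mathcal M_p$ with $\chi(\mathcal T)\ge\frac{35}{36}n$ has $\Omega(n^2)$ leaves of depth greater than $n/5$. In particular, $n$ pairwise apart states require query cost $\Omega(n^2)$ and symbol cost $\Omega(n^3)$.*

We first build a small machine whose states can be recognised by random tests (Section 3.1), and show that logarithmically many tests per state suffice (Section 3.2). We then extend this machine to $\mathcal M_p$ (Section 3.3) and establish the two parts of the theorem (Sections 3.4 and 3.5).

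### 3.1 Probes

Let $X=\mathbb F_p^3\setminus\{0\}$ and $s=|X|=p^3-1$. The letters of $A$ permute $X$ from the right. The letter $a_0$ is the identity, and $a_1,a_2,a_3$ send $(\xi_1,\xi_2,\xi_3)$ to
$$(\xi_2,\xi_3,\xi_1),\qquad(\xi_1+\xi_2,\xi_2,\xi_3),\qquad(\xi_1+\xi_2^2,\xi_2,\xi_3),$$
respectively. These three permutations give expander Cayley graphs. We state this in the equivalent spectral form (see [11]).

**Theorem 3.2 (Caprace & Kassabov [5, Theorem 1.5(i)]).** *There is a constant $0<\kappa\le1$ such that the following holds for every odd prime $p$. The permutations $a_1,a_2,a_3$ generate the alternating group $\mathrm{Alt}(X)$, and every $g\colon\mathrm{Alt}(X)\to\mathbb R$ with sum zero satisfies*
$$\max_{i\in\{1,2,3\}}\sum_\pi\bigl(g(\pi a_i)-g(\pi)\bigr)^2\ \ge\ \kappa^2\sum_\pi g(\pi)^2 .$$

We need only the following consequence.

**Lemma 3.3.** *There is an integer $\ell\in O(\log s)$ with $\ell\ge2\log_2 s$ such that the following holds for $1\le j\le6$. The image of any tuple of $j$ distinct points under a uniformly random $w\in A^\ell$ has a distribution within $L^1$-distance $s^{-3}$ of the uniform distribution on such tuples.*

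In particular, any point can be moved to any point by a word in $A^\ell$. Fix $x_0\in X$, and for each $x\in X$ fix $\mathsf{fin}(x)\in A^\ell$ with $x\cdot\mathsf{fin}(x)=x_0$.

**Definition 3.4.** The *core machine* $\mathcal K_p$ has states $X$ and initial state $x_0$. Input $a\in A$ leads from $x$ to $x\cdot a$ with output $0$. Input $c$ leads from $x$ to $x_0$, with output $1$ if $x=x_0$ and output $0$ otherwise.

For $y\in X$ and $w\in A^*$ let
$$\mathsf{probe}(y,w)=w\;\mathsf{fin}(y\cdot w)\;c .$$
Words in $A^*$ act as permutations, so the last output of this word from state $x$ is $1$ exactly when $x=y$. Hence $\mathcal K_p$ is minimal. A *random probe for $y$* is obtained by choosing $w$ uniformly from $A^{2\ell}$.

**Definition 3.5.** The distribution $\mu_x$ sets $y=x$ with probability $1/2$, otherwise chooses $y$ uniformly from $X$, and returns a random probe for $y$. A state $r$ of a complete machine $\mathcal N$ *tracks* $x$ if, for $\sigma\sim\mu_x$, the last outputs of $\lambda^{\mathcal N}(r,\sigma)$ and $\lambda^{\mathcal K_p}(x,\sigma)$ differ with probability at most $1/200$.

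The demands of tracking $x$ and of tracking $y$ hardly conflict, since $\mu_x$ rarely returns a probe for $y$. A machine with $s^2$ states can meet both by following the pair $(x,y)$. A small machine cannot.

**Lemma 3.6.** *In a complete machine with at most $18s$ states, no state tracks two different points.*

The proof uses the two halves of the random word in turn. The first half spreads the pair over almost all pairs, so some state has to answer for $\Omega(\sqrt s)$ points at once. The second half spreads that set in more ways than $18s$ states can follow.

### 3.2 Sampling

We now turn such a statistical property into a finite set of tests. In this subsection, $\mathcal M$ is any complete machine with $n$ states in which each state is the target of at most eight transitions with input in $A$. Each state $q$ comes with a distribution $\tau_q$ on $A^*I$. Put $\eta=1/400$.

**Definition 3.7.** Let $r$ be a state of a complete machine $\mathcal N$, and let $q$ be a state of $\mathcal M$.

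1. State $r$ *resembles* $q$ if they agree on $\sigma\sim\tau_q$ with probability at least $1-\eta$.
2. State $r$ *represents* $q$ if $r$ resembles $q$, they agree on every single input, and $\delta^{\mathcal N}(r,a)$ resembles $\delta^{\mathcal M}(q,a)$ for all $a\in A$.
3. The family $(\tau_q)$ is *exclusive* if no state of a complete machine with $n$ states resembles two different states of $\mathcal M$.

Let $t=\lceil161\,\eta^{-1}\ln n\rceil$. For each $q$ we form a random set $Z_q\subseteq A^*I$ consisting of

- the five words of length one,
- $t$ samples from $\tau_q$, and
- for each $a\in A$, $t$ words $a\sigma$ with $\sigma$ sampled from $\tau_{\delta^{\mathcal M}(q,a)}$.

All samples are independent. We say that $q$ is *matched* in $\mathcal N$ if some state of $\mathcal N$ agrees with $q$ on every word in $Z_q$.

**Proposition 3.8.** *Suppose $(\tau_q)$ is exclusive and $n$ is sufficiently large. With probability $1-O(n^{-2})$, the following hold simultaneously for all complete machines $\mathcal N$ with $n$ states, where $\nu$ denotes the number of states of $\mathcal M$ that are not matched in $\mathcal N$.*

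1. *At most $\nu/4$ states of $\mathcal M$ are matched but not represented in $\mathcal N$.*
2. *If $\nu=0$, there is a bijection $\psi\colon Q^{\mathcal M}\to Q^{\mathcal N}$ that preserves all outputs and all transitions with input in $A$.*

The reason is that a machine which represents all but $\Delta$ states differs from $\mathcal M$ in only $O(\Delta)$ relevant places. There are $n^{O(\Delta)}$ such machines, and the $O(\Delta\log n)$ samples for the missing states expose them all.

### 3.3 The machine

We make two additions to the core machine. The first is a copy $X'$ of $X$ that a run can visit at most once between two inputs $c$. This prevents one probe from serving many states of the tree at the same time. The second is a pair of rings. One ring delays access to the core after a reset, and the other allows a running query to return to any core state quickly.

Let $h=2^d$ satisfy $4s\le h<8s$. Let $(b_j)_{j\in\mathbb Z_h}$ be a binary de Bruijn cycle, so that each binary word of length $d$ equals $b_j\cdots b_{j+d-1}$ for exactly one $j$. Let $X'=\{x'\mid x\in X\}$. Fix a map $\gamma\colon\mathbb Z_h\to X\cup X'$ under which every element has at least two preimages.

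**Definition 3.9.** The machine $\mathcal M_p$ has the *ring states* $\{0,1\}\times\mathbb Z_h$ and the *inner states* $X\cup X'$. Its initial state is $(0,0)$. Its transitions are as follows.

| State | Input | Output | Next state |
|---|---|---|---|
| $(e,j)$ | $a_0$ | $b_j$ | $(e,j+1)$ |
| $(e,j)$ | $a_1$ | $e$ | $(e,j-1)$ |
| $(e,j)$ | $a_2$ | $0$ | $(0,j)$ if $e=0$, and $(1,2j)$ if $e=1$ |
| $(e,j)$ | $a_3$ | $0$ | $(1-e,j)$ if $j=h/2$, and $(e,j)$ otherwise |
| $(e,j)$ | $c$ | $0$ | $(0,j)$ if $e=0$, and $\gamma(j)$ if $e=1$ |
| $x$ | $a\in A$ | $0$ | $x\cdot a$ |
| $x$ | $c$ | $1$ if $x=x_0$, and $0$ otherwise | $(1,0)$ |
| $x'$ | $a\in A$ | $1$ | $x\cdot a$ |
| $x'$ | $c$ | $0$ | $(1,0)$ |

The number of states is $n=2h+2s$, so $n<18s$ and $h/2\ge n/5$. Put
$$D=a_0^{d+2}a_1^{d+2}.$$
Define $\mathsf{id}(v)=D$ for ring states $v$, and $\mathsf{id}(x)=\mathsf{id}(x')=\mathsf{fin}(x)\,c$ for $x\in X$. For a ring state $v$, let $\tau_v$ always return $D$. Let $\tau_x=\tau_{x'}$ return $D$ with probability $1/2$ and a sample from $\mu_x$ otherwise.

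**Lemma 3.10.**

1. *The word $D$ returns every ring state to itself. It separates each ring state from all other states, and each state of $X$ from each state of $X'$.*
2. *No state other than $q$ agrees with $q$ on $\mathsf{id}(q)$. The machine $\mathcal M_p$ is minimal and strongly connected.*
3. *Each state is the target of at most eight transitions with input in $A$, and $(\tau_q)$ is exclusive.*

### 3.4 A short conclusive query

Fix sets $Z_q$ for $\mathcal M_p$ with the properties in Proposition 3.8. We want to run all of $Z_q$ from one and the same state of the candidate machine, without using resets. Ring states serve as points of reference for this.

A ring state $v$ has one *entry*, namely $(v,D)$. An inner state $q$ has two entries $((1,j),Dc)$, for two fixed preimages $j$ of $q$ under $\gamma$. If $(v,\rho)$ is an entry of $q$, then $\rho$ leads from $v$ to $q$. A *task* is a pair $(v,\rho\zeta)$, where $(v,\rho)$ is an entry of some state $q$ and
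$$\zeta\in Z_q\cup\{c\;\mathsf{id}(\delta(q,c))\}.$$
A word *performs* this task if it has a prefix $\sigma\rho\zeta$ such that $\sigma$ leads to $v$ in $\mathcal M_p$.

**Lemma 3.11.** *Some word of length $O(n\log^2 n)$ starts with $D$ and performs all tasks.*

**Lemma 3.12.** *The tree of any word that starts with $D$ and performs all tasks is conclusive for $\mathcal M_p$.*

A candidate can evade the tests for an inner state by keeping several copies of the ring states in its entries. But this takes two additional states and saves only one. Lemmas 3.11 and 3.12 give the first part of Theorem 3.1.

### 3.5 The cost of apartness

A shortest witness for two states over $X'$ singles out one point of $X$. It ends with $c$, after which the two runs have merged. So a state of the tree can undergo several such tests only if the tree branches below it. A colouring argument turns this into a bound on $\chi$.

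**Lemma 3.13.** *If an observation tree $\mathcal T$ for $\mathcal M_p$ has $L$ leaves of depth greater than $h/2$, then*
$$\chi(\mathcal T)\le n-s+2+17\sqrt L .$$

This gives the second part of Theorem 3.1, with the following consequence for learning.

**Corollary 3.14.** *Suppose a learner for $\mathcal M_p$ receives $o(n^2)$ counterexamples, and the tree of all its output queries and counterexamples finally contains $n$ pairwise apart states. Then it poses $\Omega(n^2)$ output queries, with $\Omega(n^3)$ input symbols in total.*

The corollary covers strategic $L^{\#}$ with or without adaptive distinguishing sequences, for every choice of witnesses and every teacher. For $m\in\Theta(n)$ it matches the upper bounds of [17], so on $\mathcal M_p$ no heuristic for these choices improves the order of those bounds. Theorem 3.1 also limits pruning: a subtree in which the final basis is still pairwise apart has $\Omega(n^2)$ states.

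## 4 Conclusive Trees with a Bipartite Apartness Graph

In Section 3 apartness was expensive. We now show that a conclusive tree can do almost entirely without it. For this the core machine suffices.

**Theorem 4.1.** *For every sufficiently large prime $p$, the machine $\mathcal K_p$, which has $n=p^3-1$ states, has a conclusive observation tree $\mathcal T$ with $\chi(\mathcal T)\le2$. It consists of $O(n\log n)$ queries of length $O(\log n)$.*

The tree runs the sets $Z_x$ after random access words. Different random words have no long common suffix, so all shortest witnesses are short. They also have no long common prefix, so each state of the tree has at most one $c$-transition within short reach. The output of that transition is its colour.

Any basis in this tree has at most two states. Nevertheless no machine with fewer than $n$ states is consistent with the tree, and up to equivalence only one with $n$ states is.

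## 5 Conclusions and Future Work

We compared two ways in which an observation tree can account for a minimal machine with $n$ states: by containing $n$ pairwise apart states, and by excluding all inequivalent machines with at most $n$ states. With five inputs and two outputs, the ratio of the two least costs is always $O(n^2)$. For infinitely many $n$ it is $\Omega(n^2)$ in queries and $\Omega(n^2/\log^2 n)$ in symbols. A testing method that comes close to the optimal cost on every machine must therefore reason about the transitions of candidate machines beyond what the apartness graph records.

The results are asymptotic and the constants are large, so they say nothing about the benchmarks of [17]. They also assume that the implementation has no extra states.

Several questions remain. Our short tests are conclusive with high probability, but we know no efficient way to verify a particular one. Is there a sufficient condition, checkable in polynomial time, that is met on every machine by a tree of nearly optimal cost? If trees are measured by their number of states, our examples give a ratio of $\Omega(n/\log^2 n)$, while the general upper bound is $O(n^2)$. Finally, we do not know whether the factor $\log^2 n$ in Theorem 3.1 can be removed.

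## A Omitted Proofs

A machine with fewer than $n$ states can be padded with unreachable states. To show that a tree is conclusive, we may therefore assume that the candidate $\mathcal N$ has exactly $n$ states.

### Proof of Proposition 2.3

1. This is the W-method [19,6]. Take a prefix-closed set $P$ of $n$ shortest access words, one per state. Take a set $W$ of at most $n-1$ words, each of length at most $n-1$, that separates all pairs of states [14]. The set $(P\cup PI)W$ has at most $(kn+1)(n-1)$ words, each of length less than $2n$. In its tree, two states reached by words in $P\cup PI$ are apart exactly when their images in $\mathcal M$ differ. So the states reached by $P$ meet the criterion.

2. Suppose some transition of $\mathcal M$ is not the image of a transition of the tree. There are at least two outputs, because $\mathcal M$ is minimal and $n\ge2$. Changing the output of that transition gives an inequivalent machine with the same observation tree. Hence a conclusive tree has at least $kn$ transitions, and each of them lies on a path to a leaf. ∎

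### Proof of Lemma 3.3

Let $X^{(j)}$ be the set of tuples of $j$ distinct points. The group $\mathrm{Alt}(X)$ acts transitively on it. For $g\colon X^{(j)}\to\mathbb R$ define $U_ig$ by $(U_ig)(\bar y\cdot a_i)=g(\bar y)$. Each $U_i$ preserves the Euclidean norm, and $U_0$ is the identity.

Suppose $g$ has sum zero. Fix a tuple $\bar x$ and apply Theorem 3.2 to $\pi\mapsto g(\bar x\cdot\pi)$. All fibres of $\pi\mapsto\bar x\cdot\pi$ have the same size, so $\|g-U_ig\|\ge\kappa\|g\|$ for some $i\in\{1,2,3\}$. The parallelogram law gives $\|g+U_ig\|\le\sqrt{4-\kappa^2}\,\|g\|$. Hence
$$\Bigl\|\tfrac14\sum_{i=0}^3U_ig\Bigr\|\le\theta\|g\|,\qquad\text{where }\theta=\frac{2+\sqrt{4-\kappa^2}}4<1 .$$

The operator on the left describes one random letter. It preserves sums and fixes the uniform distribution. Apply it $\ell$ times to a point mass minus the uniform distribution, a function of norm at most $1$. Since $|X^{(j)}|\le s^6$, the result has $L^1$-norm at most $s^3\theta^\ell$. Take the least $\ell\ge2\log_2s$ with $\theta^\ell\le s^{-6}$. ∎

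### Proof of Lemma 3.6

Let $\mathcal N$ have at most $18s$ states and transition function $\delta$. For $j\in\{0,1,2\}$, let $P_j(r,x)$ be the probability that the last output of $\mathcal N$ from $r$ on $\mathsf{probe}(x,w)$ is $1$, for $w$ uniform in $A^{j\ell}$. Let $\bar P_j(r)$ be the average of $P_j(r,x)$ over $x\in X$.

In the rest of the proof, $w$ is uniform in $A^\ell$. We have $\mathsf{probe}(x,ww')=w\,\mathsf{probe}(x\cdot w,w')$, and $w$ permutes $X$. So for $j\in\{1,2\}$,
$$P_j(r,x)=\mathbb E_w\,P_{j-1}(\delta(r,w),x\cdot w),\qquad\bar P_j(r)=\mathbb E_w\,\bar P_{j-1}(\delta(r,w)).\tag{1}$$

Suppose $r$ tracks two different points $x$ and $y$. In each of the two cases in the definition of $\mu_x$, the conditional error probability is at most $1/100$, and likewise for $\mu_y$. Therefore
$$P_2(r,x)\ge0.99,\qquad P_2(r,y)\ge0.99,\qquad\bar P_2(r)\le0.01+1/s\le0.02 .$$

*From a pair to a large set.* For each state $r'$ define
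$$Y(r')=\begin{cases}\{z\in X\mid P_1(r',z)\ge0.9\}&\text{if }\bar P_1(r')\le0.1,\\ \emptyset&\text{otherwise.}\end{cases}$$
With $r'=\delta(r,w)$, consider the nonnegative random variable
$$\bigl(1-P_1(r',x\cdot w)\bigr)+\bigl(1-P_1(r',y\cdot w)\bigr)+\bar P_1(r').$$
By (1) its mean is at most $0.04$. By Markov's inequality it is at most $0.1$ with probability at least $0.6$. In that event, $x\cdot w$ and $y\cdot w$ both lie in $Y(r')$.

By Lemma 3.3, the union of the sets $Y(r')\times Y(r')$ over all states $r'$ thus contains at least half of the $s(s-1)$ pairs of distinct points. Hence there is a state $r_1$ for which $Y=Y(r_1)$ satisfies
$$|Y|^2\ge(s-1)/36 .\tag{2}$$

*A large set cannot be followed.* For a state $r''$ and a permutation $\pi$ of $X$, put
$$G(r'',\pi)=\frac1{|Y|}\sum_{z\in Y}\bigl(P_0(r'',z\cdot\pi)-\bar P_0(r'')\bigr).$$
By (1) and the definition of $Y$,
$$\mathbb E_w\,G(\delta(r_1,w),w)=\frac1{|Y|}\sum_{z\in Y}P_1(r_1,z)-\bar P_1(r_1)\ge0.8 .\tag{3}$$

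Fix $r''$. If $\pi$ is a uniformly random permutation of $X$, then $G(r'',\pi)$ is the centred mean of $|Y|$ values in $\{0,1\}$ sampled without replacement. Hoeffding's inequality, which holds for such samples [10, Sect. 6], gives $\Pr[|G(r'',\pi)|\ge\xi]\le2e^{-2|Y|\xi^2}$. Thus
$$\mathbb E_\pi\,G(r'',\pi)^6\le\int_0^\infty12\,\xi^5e^{-2|Y|\xi^2}\,d\xi\le2|Y|^{-3}.$$

When expanded, $G(r'',\pi)^6$ is an average of terms of absolute value at most $1$, each depending on the images of at most six points. By Lemma 3.3, replacing $\pi$ by $w$ changes the expectation by at most $s^{-3}$. Now (3), Jensen's inequality and (2) yield
$$0.8^6\le\mathbb E_w\,G(\delta(r_1,w),w)^6\le\sum_{r''}\mathbb E_w\,G(r'',w)^6\le18s\,\bigl(2|Y|^{-3}+s^{-3}\bigr)\in O(s^{-1/2}).$$
This is false for large $s$. ∎

### Proof of Proposition 3.8

The *skeleton* of $\mathcal N$ consists of its states, all its outputs, and its transitions with input in $A$. All test words lie in $A^*I$. So the skeleton determines which states of $\mathcal M$ are represented and, given the samples, which are matched. Renaming the states of $\mathcal N$ affects neither.

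*Counting skeletons.* Suppose exactly $\Delta\ge1$ states of $\mathcal M$ are not represented. Choose a representative for each of the others. By exclusivity these representatives are distinct. Rename the states of $\mathcal N$ so that its state set is $Q^{\mathcal M}$ and each represented state is its own chosen representative. Call the remaining $\Delta$ states of $\mathcal N$ *spare*.

Outputs of $\mathcal N$ can differ from those of $\mathcal M$ only at spare states, so at most $5\Delta$ outputs differ. There are $4\Delta$ transitions with input in $A$ that leave spare states.

Now let $q$ be a state that is not spare, let $a\in A$, and let $r=\delta^{\mathcal N}(q,a)$. Then $r$ resembles $\delta^{\mathcal M}(q,a)$. We distinguish two cases.

- If $r$ is not spare, it also resembles the state $r$ of $\mathcal M$. By exclusivity, $r=\delta^{\mathcal M}(q,a)$.
- If $r$ is spare, then $\delta^{\mathcal M}(q,a)$ is the only state of $\mathcal M$ that $r$ resembles. That state has at most eight incoming transitions with input in $A$, so each spare $r$ occurs for at most eight pairs $(q,a)$.

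Altogether, at most $12\Delta$ transitions with input in $A$ differ from those of $\mathcal M$. For large $n$, the number of these renamed skeletons is therefore at most
$$(4n^2)^{12\Delta}(10n)^{5\Delta}\le n^{30\Delta}.$$

*The union bound.* Fix one such skeleton, a state $q$ of $\mathcal M$ that is not represented, and a state $r$ of the skeleton. Either $r$ and $q$ disagree on a single input, or one of the five resemblance conditions in Definition 3.7(2) fails. In both cases, they agree on all of $Z_q$ with probability at most $(1-\eta)^t\le n^{-161}$. So $q$ is matched with probability at most $n^{-160}$.

These events are independent for different $q$. Hence the probability that at least $\Delta/5$ of the unrepresented states are matched is at most $2^\Delta n^{-32\Delta}$. Summing over all skeletons and all $\Delta\ge1$ gives at most $\sum_{\Delta\ge1}(2/n^2)^\Delta\in O(n^{-2})$. Assume from now on that none of these events occurs.

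1. Let $\Delta'$ be the number of states that are matched but not represented. Then $5\Delta'\le\Delta\le\Delta'+\nu$, and so $\Delta'\le\nu/4$.

2. If $\nu=0$, then by part 1 every state $q$ has a representative $\psi(q)$. By exclusivity $\psi$ is injective, hence bijective. It preserves outputs by definition. For $a\in A$ write $\delta^{\mathcal N}(\psi(q),a)=\psi(q')$. This state resembles both $q'$ and $\delta^{\mathcal M}(q,a)$, so $q'=\delta^{\mathcal M}(q,a)$. ∎

### Proof of Lemma 3.10

1. From $(e,j)$, the word $D$ moves $d+2$ steps forward and the same number back. Its output $b_j\cdots b_{j+d+1}\,e^{d+2}$ determines $j$ and $e$. The bits $b_{j+1},\dots,b_{j+d+1}$ are not all zero, since $0^d$ occurs only once in the cycle. From a state in $X$ the output is $0^{2d+4}$, and from a state in $X'$ it is $1\,0^{2d+3}$. Neither is the output from a ring state.

2. For ring states the first claim is part 1. On $\mathsf{fin}(x)\,c$, state $x$ outputs $0^\ell1$ and state $x'$ outputs $1\,0^{\ell-1}1$. From any other inner state the last output is $0$. The same is true from a ring state, because inputs in $A$ do not leave the rings. So the states are pairwise inequivalent.

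   Each ring is a cycle under $a_0$, and $a_3$ connects the rings in both directions. Every inner state is entered from ring $1$ by $c$ and returns to it by $c$. So the machine is strongly connected.

3. A ring state has at most five incoming transitions with input in $A$, a state in $X$ has eight, and a state in $X'$ has none.

   Suppose a state $r$ of a machine with $n<18s$ states resembles $q_1$ and $q_2$. Each $\tau_q$ returns $D$ with probability at least $1/2$, so $r$ agrees with both on $D$. By part 1, either $q_1=q_2$, or both lie in $X$, or both lie in $X'$. On a probe, the states $x$ and $x'$ of $\mathcal M_p$ have the same last output as the state $x$ of $\mathcal K_p$. Since $2\eta=1/200$, a state that resembles $x$ or $x'$ tracks $x$. Lemma 3.6 now gives $q_1=q_2$ in the last two cases as well. ∎

### Proof of Lemma 3.11

There are $O(n\log n)$ tasks, and their words have length $O(\log n)$. We extend the word of each task $(v,\rho\zeta)$ to a loop at $v$ of length $O(\log n)$.

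- Let $v$ lie on ring $0$. Then $\rho=D$, and $\zeta$ is $D$, or $i$, or $iD$ for some $i\in I$. The run ends in $v$ or in $\delta(v,i)$, and at most one more input returns it to $v$.
- Let $v$ lie on ring $1$. The run ends on ring $1$, in an inner state, or in $(0,h/2)$. At most one more input brings it to ring $1$. There we reach $v$ by $d$ inputs $a_2$, each followed by $a_0$ when the corresponding binary digit of the position of $v$ is $1$.

The word $D\,a_0^{3h/2}\,a_3\,a_0^h$ has length $O(n)$ and visits every ring state after its prefix $D$. Insert each loop at such a visit to its state. ∎

### Proof of Lemma 3.12

Let $\mathcal N$ have $n$ states and produce the same output as $\mathcal M_p$ on the given word. For a ring state $v$, let $C_v$ be the set of states of $\mathcal N$ that agree with $v$ on $D$. By Lemma 3.10 these sets are pairwise disjoint. The word of every task at $v$ starts with $D$, so $\mathcal N$ is in a state of $C_v$ whenever such a task begins. In particular, $C_v$ is not empty. Let $g$ be the number of ring states $v$ with $|C_v|\ge2$.

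*We show that $g=0$.* Suppose $q$ has an entry $(v,\rho)$ with $C_v=\{r\}$. All tasks at $v$ then begin in $r$. So $\delta^{\mathcal N}(r,\rho)$ agrees with $q$ on all of $Z_q$, and $q$ is matched.

It follows that at most $g$ ring states are unmatched. Each inner state has entries at two ring states, and different inner states use different ring states. So at most $g/2$ inner states are unmatched, and $\nu\le3g/2$. By Proposition 3.8(1), the number of inner states that are not represented is at most
$$g/2+\nu/4\le7g/8 .$$

Representatives of different inner states are distinct. They agree with an inner state on $D$, so they lie in no $C_v$. Counting the states of $\mathcal N$ gives
$$n\ \ge\ (2h+g)+(2s-7g/8)\ =\ n+g/8 .$$
Hence $g=0$, and therefore $\nu=0$.

*We show that $\mathcal N$ is isomorphic to $\mathcal M_p$.* Let $\psi$ be the bijection from Proposition 3.8(2), and write $\delta$ for the transition function of $\mathcal M_p$. Each $\psi(q)$ agrees with $q$ on all words in $A^*I$. By Lemma 3.10(2), it is the only state of $\mathcal N$ that agrees with $q$ on $\mathsf{id}(q)$. In particular $C_v=\{\psi(v)\}$. The given word starts with $D$, so $\psi$ preserves the initial state. It remains to check the transitions with input $c$.

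For a ring state $v$, consider the task $(v,D\,c\,\mathsf{id}(\delta(v,c)))$. In $\mathcal N$ it begins in $\psi(v)$, and it is back in $\psi(v)$ after $D$. The outputs on its last part show that $\delta^{\mathcal N}(\psi(v),c)=\psi(\delta(v,c))$.

For an inner state $q$ with entry $(v,Dc)$, consider the task $(v,Dc\,c\,\mathsf{id}(\delta(q,c)))$. By the previous paragraph, $\mathcal N$ is in $\psi(q)$ after $Dc$. The outputs on the last part show that $\delta^{\mathcal N}(\psi(q),c)=\psi(\delta(q,c))$. ∎

### Proof of Lemma 3.13

Let $f\colon\mathcal T\to\mathcal M_p$ be the functional simulation, and let $U=f^{-1}(X')$. The map $f$ properly colours the states outside $U$ with $n-s$ colours. We colour $U$ with at most $2+17\sqrt L$ new colours.

For $u\in U$ write $f(u)=x_u'$, and put
$$W(u)=\{w\in A^+\mid\delta^{\mathcal T}(u,wc)\text{ is defined}\}.$$
For $w\in A^+$, let $o(w)$ be the unique point with $o(w)\cdot w=x_0$.

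Any two states of $X'$ agree on all words in $A^*$ and on the word $c$, and their runs merge at the first $c$. So a shortest witness for two states of $U$ has the form $wc$ with $w\in A^+$. This proves:

$(*)$ If $u_1,u_2\in U$ are apart, then there is $w\in W(u_1)\cap W(u_2)$ such that $o(w)$ equals exactly one of $x_{u_1}$ and $x_{u_2}$.

*States with at most one test.* Among the states with $|W(u)|\le1$, give one colour to those with $W(u)=\{w\}$ and $o(w)=x_u$, and a second colour to the rest. By $(*)$ this colouring is proper.

*The weight of the remaining states.* Let $U_2=\{u\in U\mid|W(u)|\ge2\}$, and call $|W(u)|$ the *weight* of $u$. Define the *excess* of a state of $\mathcal T$ as its number of children minus one, or zero for a leaf. Let $R(u)$ be the set of states reached from $u$ by words in $A^*$.

The paths $wc$ with $w\in W(u)$ form a subtree with $|W(u)|$ leaves, all of whose other states lie in $R(u)$. So the total excess in $R(u)$ is at least $|W(u)|-1$. The sets $R(u)$ for $u\in U$ are pairwise disjoint, since no transition with input in $A$ enters $X'$.

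Reaching an inner state of $\mathcal M_p$ takes more than $h/2$ inputs. So all sets $R(u)$ lie in the forest of states of depth greater than $h/2$. This forest has $L$ leaves, and hence total excess at most $L$. Therefore
$$\sum_{u\in U_2}|W(u)|\ \le\ 2\sum_{u\in U_2}\bigl(|W(u)|-1\bigr)\ \le\ 2L .$$

*Colouring by weight.* We prove by induction on $\omega$ that every subset of $U_2$ of total weight $\omega$ has a proper colouring with at most $12\sqrt\omega$ colours. The case $\omega=0$ is trivial, so let $\omega\ge1$.

Fewer than $\sqrt\omega$ states in the subset have weight above $\sqrt\omega$. Give each of them its own colour, and call the other states *light*. Let $J=\lceil4\sqrt\omega\rceil\le5\sqrt\omega$, and choose a uniformly random map $\varphi\colon X\to\{1,\dots,J\}$. Call a light state $u$ *lucky* if
$$\varphi(o(w))\ne\varphi(x_u)\quad\text{for all }w\in W(u)\text{ with }o(w)\ne x_u .$$
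A light state is unlucky with probability at most $\sqrt\omega/J\le1/4$. Fix a map $\varphi$ for which the unlucky light states have total weight at most $\omega/4$.

Give each lucky state $u$ the colour $\varphi(x_u)$. Suppose two lucky states $u_1,u_2$ are apart. By $(*)$ and symmetry, some $w\in W(u_2)$ has $o(w)=x_{u_1}\ne x_{u_2}$. As $u_2$ is lucky, $\varphi(x_{u_1})\ne\varphi(x_{u_2})$, so the colouring is proper.

Colour the unlucky light states by induction, with new colours. The total number of colours is at most
$$\sqrt\omega+5\sqrt\omega+12\sqrt{\omega/4}=12\sqrt\omega .$$
For $U_2$ itself this gives at most $12\sqrt{2L}\le17\sqrt L$ colours. ∎

### Proof of Theorem 3.1

The machine has $n=2h+2s\in\Theta(p^3)$ states, and it is minimal and strongly connected by Lemma 3.10. Part 1 follows from Lemmas 3.11 and 3.12.

For part 2, suppose $\chi(\mathcal T)\ge\frac{35}{36}n$. Since $n<18s$, we have $\chi(\mathcal T)\ge n-s/2$. Lemma 3.13 gives $17\sqrt L\ge s/2-2$, so $L\in\Omega(n^2)$. These $L$ leaves have depth greater than $h/2\ge n/5$. ∎

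### Proof of Corollary 3.14

By Theorem 3.1, the tree has $\Omega(n^2)$ leaves of depth greater than $n/5$. Each is the end of an output query or of a counterexample, and counterexamples account for only $o(n^2)$ of them. ∎

### Proof of Theorem 4.1

Here $n=s$. Each state of $\mathcal K_p$ is the target of four transitions with input in $A$. Take $\tau_x=\mu_x$. This family is exclusive by Lemma 3.6. Sample the sets $Z_x$ as in Section 3.2.

For each $x\in X$ we make two further independent choices.

- An access word $\alpha_x\in A^{3\ell}$. Its first $2\ell$ letters are uniformly random. Its last $\ell$ letters are a fixed function of these and of $x$, chosen so that $x_0\cdot\alpha_x=x$.
- A random probe $\sigma_x$ for $x_0$.

Let $\mathcal T$ be the tree of the queries
$$\alpha_x\,\zeta\quad(x\in X,\ \zeta\in Z_x)\qquad\text{and}\qquad\alpha_x\,c\,\sigma_x\quad(x\in X).$$
These are $O(n\log n)$ queries of length at most $6\ell+2$.

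*Properties of the random choice.* A *block* is one of the words $\alpha_x$ (first kind), or one of the sampled probes without its final $c$ (second kind). We count blocks once per sample. Each block has $3\ell$ letters, and its first $2\ell$ letters are uniform and independent of all other blocks.

The *history* of a block is the prefix of its query up to the end of the block. Histories have length $3\ell$ for the first kind, and $6\ell$ or $6\ell+1$ for the second. The source of every $c$-transition of $\mathcal T$ is reached by a history.

For every ordered pair of distinct blocks $\beta,\beta'$ we require:

(i) The middle thirds of $\beta$ and $\beta'$ differ.

(ii) If $\beta$ and $\beta'$ are of the same kind, then their histories differ in one of the positions occupied by the first third of $\beta$.

Requirement (i) fails with probability $4^{-\ell}\le s^{-4}$. The same bound holds for (ii), because the first third of $\beta$ is independent of the history of any other block of the same kind. There are $O(s^2\log^2s)$ pairs. For large $p$ we can therefore fix a choice that satisfies (i), (ii) and the conclusion of Proposition 3.8.

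*The tree is conclusive.* Let $\mathcal T$ be an observation tree for a complete machine $\mathcal N$ with $n$ states. The state of $\mathcal N$ reached by $\alpha_x$ agrees with $x$ on $Z_x$. So every state is matched, and Proposition 3.8(2) provides a bijection $\psi$.

Let $\psi(y)$ be the initial state of $\mathcal N$. The query $\alpha_{x_0}c$ ends with output $1$, so $y\cdot\alpha_{x_0}=x_0=x_0\cdot\alpha_{x_0}$. Hence $y=x_0$, and $\alpha_x$ leads to $\psi(x)$ for every $x$.

Now let $\delta^{\mathcal N}(\psi(x),c)=\psi(z)$. The query $\alpha_xc\,\sigma_x$ ends with output $1$, and $\sigma_x$ is a probe for $x_0$. Hence $z=x_0$. So $\psi$ is an isomorphism.

*The apartness graph is bipartite.* Call a $c$-transition of $\mathcal T$ *near* a state $u$ if its source is reached from $u$ by a word of length less than $2\ell$.

Suppose two different $c$-transitions, belonging to blocks $\beta$ and $\beta'$, are near $u$. The lengths of their histories differ by less than $2\ell$, so the blocks are of the same kind. The access word of $u$ is a common prefix of both histories, and it includes the first third of $\beta$. This contradicts (ii). So each state has at most one near $c$-transition. Colour the state with the output of that transition, or with $0$ if there is none.

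Let $u_1\mathrel\# u_2$. Inputs in $A$ always give output $0$ in $\mathcal K_p$. So a shortest witness has the form $\sigma c$, and from $u_1$ and $u_2$ it ends in two $c$-transitions with different outputs. The word $\sigma$ is a common suffix of the two corresponding histories, so $|\sigma|<2\ell$ by (i). These transitions are therefore near $u_1$ and $u_2$ respectively, and the two states have different colours. ∎
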